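# Minimax detection of stealthy false data injection attacks in fully actuated cyber-physical systems with unknown noise distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to logarithmic factors, how much energy a sensor attack can inject into a stochastic linear system without being detected when the noise distribution is unknown. The plant is fully observed and fully actuated, with dimension $d$. Its noise is i.i.d. and sub-Gaussian, and only a covariance bound and a tail constant are known. The adversary knows the noise law, the current state and the entire past, including past inputs. It can raise the apparent noise to the assumed bound, so we measure the energy that it injects in excess of this. With a small fixed error probability and a private watermark of normalized power $P\le1$, the least excess that can be certified over $T$ steps is $\min\{T,\sqrt{T/P^{d+1}}\}$, up to powers of $\ln T$. One i.i.d. watermark, depending only on $P$ and $d$, attains this rate for all such noise laws and all causal attacks. The lower bound holds for every adaptive defence. In contrast, an i.i.d. Gaussian watermark can need time exponential in $1/P$, and no sublinear guarantee exists without full actuation.

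## 1 Introduction

An adversary who controls the sensors of a cyber-physical system (CPS) need not follow a model chosen by the designer. It may also know the disturbances of the plant better than the designer does. Das, Ghosh and Chatterjee [1] asked whether such an adversary can be detected in finite time when the noise distribution is unknown apart from a covariance bound. Their algorithm, AD-CPS, flags injections whose amplitude exceeds a threshold lying above the noise level. They leave open the case of attackers who stay below the threshold and still cause damage [1, Remark 5.3].

Such attackers cannot be caught by observation alone (Proposition 6.3). The defender must add a private excitation, called a *watermark*, to the control input, and this costs performance. We ask what a watermark of given power can guarantee, in finite time, against all attacks and all admissible noise laws.

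### Related work

Physical watermarks were introduced against replay attacks in [2]. Satchidanandan and Kumar [3] proved that an arbitrary attack passing certain asymptotic tests has zero distortion power. Their noise is Gaussian, or has a known law which the watermark copies. In [4] they characterized the watermarks that give the asymptotic guarantee for a given non-Gaussian law. These two articles are the closest to ours.

Finite-sample tests for bounded noise of known covariance appear in [5]. An unknown Gaussian covariance is treated in [6] for a parametric family of attacks, and [7] studies detection delay against watermark cost for a specified attack model. The distributionally robust detector of [8] is passive and is trained on nominal and attacked data. A square-root law for covert actuator attacks on a known finite Markov decision process is proved in [9]. To our knowledge, no earlier work gives the finite-time minimax rate when both the attack and the noise law are arbitrary.

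### Contributions of the article

- **A distribution-free detector.** For fully observed, fully actuated plants with i.i.d. noise, we construct a watermark and a test, LW-CPS, with false positive error at most $\delta$ (Theorem 4.1). It needs no attack-free training data.
- **A guarantee against every causal attack.** For sub-Gaussian noise, except with probability $\delta$, an attack either raises the alarm or has excess energy at most $\sqrt{T/P^{d+1}}$ times a logarithmic factor (Theorem 5.1).
- **A matching lower bound.** No defence of power $P$ improves this rate by more than logarithmic factors against attackers who learn past inputs. Memoryless attackers already force an exponent of $1/P$ that grows linearly in $d$ (Theorem 6.1).

### Organization

Section 2 formulates the problem and §3 presents the algorithm. Its two errors are bounded in §4 and §5, and §6 gives the lower bounds. Appendix A contains the auxiliary results, and Appendices B–D prove the three theorems.

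### Notations and symbols

The standard basis of $\mathbb R^d$ is $b_1,\dots,b_d$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. Let $\Theta$ consist of the unit vectors $b_i$ and $(b_i+b_j)/\sqrt2$, $i<j$. By polarization, every symmetric matrix $X$ satisfies
$$\|X\|\le 2d\max_{\theta\in\Theta}|\theta^\top X\theta|. \tag{1}$$

## 2 Preliminaries

### 2.1 System description and problem statement

Fix a horizon $T\ge2$, a power $P\in(0,1]$ and an error level $\delta\in(0,1/4)$. The plant and the reported measurements are
$$x_t=Ax_{t-1}+Bu_{t-1}+w_t,\qquad z_t=x_t+v_t,\qquad t=1,\dots,T,$$
where $x_t\in\mathbb R^d$, the data $A$, $B$ and $x_0=z_0$ are known, and $v_t$ is injected by the adversary. The nominal input is $Fz_{t-1}$, and the *watermark* is $e_t:=B(u_{t-1}-Fz_{t-1})$.

Define the *distortion* $a_t:=v_t-Av_{t-1}$, as in [3]. The attacker and the defender can compute, respectively,
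$$y_t:=x_t-Ax_{t-1}-BFz_{t-1}=e_t+w_t,\qquad r_t:=z_t-Az_{t-1}-Bu_{t-1}=w_t+a_t .$$

**Assumption 2.1.** The $w_t$ are i.i.d., with zero mean and covariance $\Sigma_w\preceq I$.

Thus the units are chosen to make the known covariance bound equal to one. We use two classes of laws satisfying Assumption 2.1:

- For $\kappa\ge1$, the class $\mathcal W_\kappa$ requires $\mathsf P(|\theta\cdot w|>x)\le2\exp(-x^2/(2\kappa))$ for all unit vectors $\theta$ and all $x\ge0$.
- For $R\ge1$, the class $\mathcal W(R)$ requires $\mathsf E[\|w\|^2\mathbf 1\{\|w\|>R\}]\le\delta/(4T)$.

Integrating the tail shows that $\mathcal W_\kappa\subset\mathcal W(R)$ for $R=C_{d,\kappa}\sqrt{\ln(T/\delta)}$.

Suppose the attacker draws the $a_t$ independently from $\mathcal N(0,I-\Sigma_w)$. The defender then sees exactly an honest plant with noise covariance $I$. The quantity to control is therefore the *excess energy*
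$$\mathcal E_T:=\lambda_{\max}\Big(\sum_{t=1}^Ta_ta_t^\top-T(I-\Sigma_w)\Big).$$
If $\Sigma_w=I$, it is within a factor $d$ of the total energy $\sum_t\|a_t\|^2$. Our question is the following.

> **Q:** How small an excess energy can a defender with watermark power $P$ enforce on every undetected attack, without knowing the noise law?

### 2.2 Data available to defenders and attackers

*Defenders.* A *defence* has a private random seed $\zeta$. It chooses $e_t$ as a measurable function of $(\zeta,r_1,\dots,r_{t-1})$, and decides on an alarm from $(\zeta,r_1,\dots,r_T)$. This covers every causal randomized controller and detector.

*Attackers.* An *attack* has its own seed $\zeta'$ and sets $a_t=f_t(y_t)$. The Borel map $f_t$ depends measurably on $\zeta'$ and on the whole past $(e_s,w_s,a_s)_{s<t}$. The attack may be designed with knowledge of the noise law and of the defence. It is *memoryless* if $a_t$ is a fixed function of $y_t$ and fresh randomness. The seeds $\zeta,\zeta'$ and the noise are independent.

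**Definition 2.2.** A defence *of power $P$ certifies the level $\Gamma$* over a class $\mathcal W$ if, for every law in $\mathcal W$:

(a) without attack, $\sum_t\mathsf E\|e_t\|^2\le PT$ and $\mathsf P(\text{alarm})\le\delta$;

(b) under every attack, $\mathsf P(\text{no alarm and }\mathcal E_T>\Gamma)\le\delta$.

We write $\Gamma^*(T,P)$ for the infimum of the levels that can be certified over $\mathcal W_\kappa$ with power $P$.

## 3 Ladder watermarking for cyber-physical systems (LW-CPS): intuition and discussions

Throughout §§3–5 we assume $\operatorname{rank}B=d$, so that any $e_t\in\mathbb R^d$ can be applied.

### 3.1 Some preliminary results

Let $X_1,\dots,X_T$ be adapted to a filtration $(\mathcal F_t)$. Put $Y:=\sum_t(X_t-\mathsf E[X_t\mid\mathcal F_{t-1}])$ and let $\lambda>0$. We use three classical facts.

**(F1)** If the $X_t$ take values in a fixed interval of length $D$, then $|Y|\le D\sqrt{T\lambda/2}$ with probability at least $1-2\exp(-\lambda)$. This is the Azuma–Hoeffding inequality.

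**(F2)** If the $X_t$ are complex, $|X_t|\le1$ and $\mathsf E[|X_t|^2\mid\mathcal F_{t-1}]\le p$, then $|Y|\le2\sqrt{Tp\lambda}+2\lambda$ with probability at least $1-4\exp(-\lambda)$. This is Freedman's inequality [10], applied to real and imaginary parts.

**(F3)** The Mahler measure $\mathsf M(p)$ of a complex polynomial is the geometric mean of $|p|$ on the unit circle. It is multiplicative and at most $\max_{|z|=1}|p(z)|$. If $\deg p\le n$, then $|p'(0)|\le n\,\mathsf M(p)$ [11].

### 3.2 Key intuition behind the detection test

As in [3], we start from the identity
$$\sum_ta_ta_t^\top=\sum_tr_tr_t^\top-\sum_tw_tw_t^\top-\sum_t(w_ta_t^\top+a_tw_t^\top). \tag{2}$$
An attack can hide energy only through the last sum, that is, by correlating with the true noise.

If the watermark were uniform on all of $\mathbb R^d$, then $y_t$ would carry no information about $w_t$. The law of $r_t$ would be a convolution, as in Hájek's convolution theorem [12]. We obtain this factorization exactly with a proper distribution. The watermark is occasionally wide with a flat density, and we select those samples by a window on the *reported* value $e_t+r_t$.

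Wide samples must be rare when $P$ is small, and the attacker could misbehave only at values of $y_t$ that suggest a small watermark. Such behaviour makes the residual depend on the watermark. We test for this dependence one frequency at a time, and (F3) converts the outcome into a bound on the last sum in (2).

### 3.3 The algorithm

Let $U$ have i.i.d. coordinates, each the sum of independent uniform variables on $[-\frac34,\frac34]$ and $[-\frac14,\frac14]$. Its density $\varphi$ is continuous, vanishes outside $(-1,1)^d$, and equals $(2/3)^d$ on $[-\frac12,\frac12]^d$. Its characteristic function is even and satisfies
$$|\hat\varphi(s)|\le\prod_{i=1}^d\min\{1,16/(3s_i^2)\}. \tag{3}$$

**Definition 3.1 (ladder watermark).** For $j\ge0$ let $h_j:=2^j\sqrt{P/d}$. Let $p_j:=4^{-j}(j+1)^{-2}$ for $j\ge1$, and $p_0:=1-\sum_{j\ge1}p_j$. The watermark is
$$e_t=h_{J_t}U_t,$$
where $\mathsf P(J_t=j)=p_j$, each $U_t$ is a copy of $U$, and all these variables are independent.

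Since $\mathsf E\|U\|^2=5d/24$, we have $\mathsf E\|e_t\|^2\le\frac5{24}P\sum_{j\ge0}(j+1)^{-2}<P$.

Given $R\ge1$, define
$$\ell_0:=\min\{\ell:h_\ell\ge16R\},\qquad n:=1+\lceil\log_2T\rceil,\qquad N:=\lceil2^{\ell_0}\sqrt T\rceil,\qquad Q_\ell:=[-h_\ell/4,h_\ell/4]^d .$$
Note that $\ell_0\ge4$ and $2^{\ell_0}\le32R\sqrt{d/P}$. The test signals are
$$S(\ell,\xi,\theta,k):=\sum_{t=1}^T\mathbf 1\{J_t=\ell,\ e_t+r_t\in Q_\ell\}\,\exp(-\mathrm i\,\xi\cdot e_t)\Big(\frac{\theta\cdot r_t}{3R}\Big)^k. \tag{4}$$
They are indexed by $\ell_0\le\ell\le\ell_0+n$, $\theta\in\Theta$, $0\le k\le n$, and $\xi=4\pi m/h_\ell$ with $m\in\mathbb Z^d$ and $0<\|m\|_\infty\le N$. Let $K$ be the number of test signals, and set
$$\lambda:=\ln(16K/\delta),\qquad\eta_\ell:=2\sqrt{Tp_\ell\lambda}+2\lambda,\qquad\eta_*:=2dR^2\sqrt{T\lambda}.$$

> **Algorithm 1 (LW-CPS).** For $t=1,\dots,T$, apply the ladder watermark and compute $r_t$. Raise the alarm unless all of the following hold:
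>
> **(T1)** $\|r_t\|\le R$ for every $t$;
>
> **(T2)** $\sum_tr_tr_t^\top\preceq(T+\eta_*)I$;
>
> **(T3)** $|S(\ell,\xi,\theta,k)|\le\eta_\ell$ for every test signal.

**Remark 3.2.** Unlike AD-CPS, the algorithm judges a block of samples and does not label individual ones. The number $K$ is polynomial in $T$, $R$ and $1/P$ for fixed $d$, but exponential in $d$. The watermark has small power but unbounded amplitude.

## 4 Guarantees on false positive error

**Theorem 4.1.** Let $\operatorname{rank}B=d$ and let the noise law belong to $\mathcal W(R)$. In the absence of an attack, Algorithm 1 raises the alarm with probability at most $\delta$.

The proof is in Appendix B.

## 5 Guarantees on false negative error

**Theorem 5.1.** Let $\operatorname{rank}B=d$ and let the noise law belong to $\mathcal W(R)$. Put $L:=\ln(TR/(\delta P))$ and
$$\Gamma:=\min\Big\{4R^2T,\ C\,R^{d+3}L^{7/2}\sqrt{T/P^{d+1}}\Big\}.$$
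Under every attack, with probability at least $1-\delta$, either Algorithm 1 raises the alarm or
$$\sum_{t=1}^Ta_ta_t^\top\preceq T(I-\Sigma_w)+\Gamma I. \tag{5}$$

The proof is in Appendix C.

**Remark 5.2 (damage to the plant).** Let $\Delta_t$ be the difference between the attacked and unattacked states, for the same noise and watermark. Then $v_t=Av_{t-1}+a_t$ and $\Delta_t=(A+BF)\Delta_{t-1}+BFv_{t-1}$. If $A$ and $A+BF$ are Schur stable, Young's convolution inequality and (5) give
$$\sum_t\|\Delta_t\|^2\le\Big(\|BF\|\sum_{i\ge0}\|A^i\|\sum_{i\ge0}\|(A+BF)^i\|\Big)^2\big(T\operatorname{tr}(I-\Sigma_w)+d\,\Gamma\big).$$
For unstable $A$, (5) still holds, but a single small distortion can grow without bound.

**Remark 5.3 (dormant attackers).** Any earlier history can be absorbed into $\zeta'$. The theorem therefore applies to each block of $T$ steps, however long the attacker has been observing the plant.

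**Remark 5.4 (heavier tails).** Suppose that only $\mathsf E\|w\|^q\le m_q$ is known, in addition to Assumption 2.1. One may take $R=\max\{1,(4Tm_q/\delta)^{1/(q-2)}\}$. For fixed $P$ and $\delta$, this gives $\Gamma=o(T)$ whenever $q>2d+8$.

## 6 Limits of detection

**Theorem 6.1.** Let $\delta\le1/200$ and let $B$ be arbitrary. If a defence of power $P$ certifies the level $\Gamma$ over $\mathcal W_\kappa$, then
$$\Gamma\ge c\,(\ln T)^{-(d+1)/2}\min\big\{T,\sqrt{T/P^{d+1}}\big\}. \tag{6}$$
If Definition 2.2(b) is required only for memoryless attacks, then
$$\Gamma\ge c\,(\ln T)^{-(d+1)/2}\min\big\{T,\sqrt{T/P^{1+d/2}}\big\}. \tag{7}$$

The proof is in Appendix D. The three theorems together answer **Q**.

**Corollary 6.2.** Let $\operatorname{rank}B=d$ and $\delta\le1/200$. For all $T\ge2$ and $P\in(0,1]$,
$$c\,(\ln T)^{-(d+1)/2}\ \le\ \frac{\Gamma^*(T,P)}{\min\{T,\sqrt{T/P^{d+1}}\}}\ \le\ C_{d,\kappa}\,\big(\ln(T/\delta)\big)^{(d+10)/2}.$$

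*Proof.* The lower bound is (6). For the upper bound, apply Theorems 4.1 and 5.1 with $R=C_{d,\kappa}\sqrt{\ln(T/\delta)}$. If $P^{d+1}\ge1/T$, then $L\le C_{d,\kappa}\ln(T/\delta)$ and we use the second term of $\Gamma$. Otherwise we use the first. ∎

In terms of detection time, put $T_0:=\varepsilon^{-2}P^{-(d+1)}$. A horizon of $T_0$ times a logarithmic factor suffices to certify excess power $\varepsilon$, that is, the level $\varepsilon T$. When $\varepsilon<c(\ln T_0)^{-(d+1)/2}$, a horizon of $cT_0/(\ln T_0)^{d+1}$ is necessary.

The next result shows that full actuation is needed and that the usual Gaussian watermark is inadequate. It uses the familiar sign-flip attack [13].

**Proposition 6.3.** No level $\Gamma<4T$ can be certified over $\mathcal W_\kappa$ in any of these cases:

(i) $\operatorname{rank}B<d$;

(ii) there is no watermark;

(iii) the watermark is i.i.d. centered Gaussian of power at most $P$, and $T\le\frac12\exp(1/(2P))$.

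*Proof.* Take a unit vector $\theta$, orthogonal to the range of $B$ in case (i). Let $w_t$ have independent uniform $\pm1$ coordinates in an orthonormal basis containing $\theta$. This law is in $\mathcal W_\kappa$ and has $\Sigma_w=I$. The attack $a_t=-2\operatorname{sgn}(\theta\cdot y_t)\theta$ has $\mathcal E_T=4T$ almost surely.

If $|\theta\cdot e_t|<1$ for all $t$, then each $r_t$ is the reflection of $w_t$ in $\theta^\perp$. The defender then sees an honest plant driven by the reflected noise. This condition always holds in cases (i) and (ii). In case (iii) it fails with probability at most $T\exp(-1/(2P))\le\frac12$. Hence there is no alarm with probability at least $\frac12-\delta>\delta$. ∎

## 7 Conclusion

For fully observed and fully actuated plants with i.i.d. sub-Gaussian noise of unknown law, we have determined the minimax excess energy of undetected sensor attacks up to logarithmic factors. It is attained by a fixed watermark that spreads its power over all dyadic amplitudes.

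Two refinements remain open. The attack behind (6) uses past watermark samples. Against attackers who never learn them, our results only place the exponent of $1/P$ between $1+d/2$ and $d+1$. Also, the noise laws behind Theorem 6.1 have $\Sigma_w\prec I$, so a smaller exponent may be possible when the covariance is known exactly.

## Appendix A. Analysis of LW-CPS

Fix a law in $\mathcal W(R)$ and an attack. We define a *truncated system* with the same seeds. Its noise is $w_t\mathbf 1\{\|w_t\|\le R\}$, whose law we call $\mu$. Its attack maps are $f_t\mathbf 1\{\|f_t\|\le2R\}$, with $f_t$ computed from the history of the truncated system.

The event $\mathcal B:=\{\max_t\|w_t\|\le R\}$ has probability at least $1-\delta/4$. On $\mathcal B$, the two systems coincide if there is no attack. They also coincide, by induction on $t$, if the original system passes (T1), because then $\|a_t\|\le2R$ for all $t$. The definition of $\mathcal W(R)$ gives, for unit vectors $\theta$,
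$$\Big|\int\theta\cdot w\,d\mu\Big|\le\frac{\delta}{4T},\qquad\Big|\int(\theta\cdot w)^2d\mu-\theta^\top\Sigma_w\theta\Big|\le\frac{\delta}{4T}. \tag{A.1}$$

In the rest of Appendices A–C, all variables refer to the truncated system. Let $\mathcal F_t$ be generated by $\zeta'$ and $(J_s,U_s,w_s)_{s\le t}$, so that $f_t$ is $\mathcal F_{t-1}$-measurable. Let $\bar S$ be the sum (4) with the $t$-th term replaced by its conditional expectation given $\mathcal F_{t-1}$. Put
$$W_j(\theta):=\sum_t\mathsf E\big[(\theta\cdot w_t)(\theta\cdot a_t)\mid\mathcal F_{t-1},J_t=j\big].$$

**Lemma A.1.** On an event $\mathcal G$ of probability at least $1-\delta/2$, every test signal satisfies $|S-\bar S|\le\eta_\ell$, and
$$\Big\|\sum_tw_tw_t^\top-T\Sigma_w\Big\|\le\eta_*,\qquad\max_{\theta\in\Theta}\Big|\sum_t(\theta\cdot w_t)(\theta\cdot a_t)-\sum_jp_jW_j(\theta)\Big|\le3R^2\sqrt{T\lambda}.$$

*Proof.* Each term of (4) has modulus at most $\mathbf 1\{J_t=\ell\}$, so (F2) gives the first claim. Next apply (F1) to $(\theta\cdot w_t)^2\in[0,R^2]$ and to $(\theta\cdot w_t)(\theta\cdot a_t)\in[-2R^2,2R^2]$. With (A.1) and (1), this gives the other two claims. The total failure probability is at most $(4K+4|\Theta|)\exp(-\lambda)\le\delta/2$. ∎

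For $\ell\ge\ell_0$ and $\xi\in\mathbb R^d$, define complex measures $\alpha_\xi$ and $\beta_{\ell,\xi}$ by $\alpha_\xi(dw):=\exp(\mathrm i\xi\cdot w)\mu(dw)$ and
$$\int\phi\,d\beta_{\ell,\xi}:=\frac1{T|Q_\ell|}\sum_t\int\phi(f_t(y))\,\mathbf 1\{y+f_t(y)\in Q_\ell\}\exp(-\mathrm i\xi\cdot y)\,dy .$$
They are supported in the balls of radii $R$ and $2R$. Their total variations are at most $1$ and $2^d$, since the last integrand vanishes outside a cube of side $h_\ell/2+4R\le h_\ell$.

**Lemma A.2 (exact factorization).** For every test signal,
$$\bar S(\ell,\xi,\theta,k)=3^{-d}p_\ell T\iint\Big(\frac{\theta\cdot(w+a)}{3R}\Big)^k\alpha_\xi(dw)\,\beta_{\ell,\xi}(da). \tag{A.2}$$
Moreover, if $\ell\ge\ell_0$ and $j\le\ell-4$, then
$$W_j(\theta)=T\sum_{\xi\in(4\pi/h_\ell)\mathbb Z^d}\hat\varphi(h_j\xi)\int\theta\cdot w\,\alpha_\xi(dw)\int\theta\cdot a\,\beta_{\ell,\xi}(da). \tag{A.3}$$

*Proof.* Let $\varphi_j$ be the density of $h_jU$. Given $\mathcal F_{t-1}$ and $J_t=j$, the pair $(w_t,y_t)$ has law $\varphi_j(y-w)\,\mu(dw)\,dy$. Also $e_t+r_t=y_t+f_t(y_t)$. If $y+f_t(y)\in Q_\ell$, then
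$$\|y-w\|_\infty\le h_\ell/4+3R\le7h_\ell/16. \tag{A.4}$$
On this set, $\varphi_\ell(y-w)$ equals the constant $3^{-d}/|Q_\ell|$. Writing $\exp(-\mathrm i\xi\cdot e_t)=\exp(\mathrm i\xi\cdot w_t)\exp(-\mathrm i\xi\cdot y_t)$ gives (A.2).

Now let $j\le\ell-4$. If $\varphi_j(y-w)\ne0$, then $\|y+f_t(y)\|_\infty\le h_j+3R\le h_\ell/4$. We may therefore insert the indicator of $y+f_t(y)\in Q_\ell$ into the integral defining $W_j$. On the cube (A.4), the function $\varphi_j$ agrees with its periodization of period $h_\ell/2$, because $h_j\le h_\ell/16$. Hence, on that cube,
$$\varphi_j(y-w)=\frac1{|Q_\ell|}\sum_{\xi\in(4\pi/h_\ell)\mathbb Z^d}\hat\varphi(h_j\xi)\exp(-\mathrm i\xi\cdot(y-w)).$$
The series converges absolutely by (3). Integrating term by term gives (A.3). ∎

**Lemma A.3.** Let $\alpha$ and $\beta$ be complex measures of total variation at most one, supported on $[-\frac13,\frac13]$ and $[-\frac23,\frac23]$ respectively. Suppose that $|\iint(s+s')^k\alpha(ds)\beta(ds')|\le\eta$ for $0\le k\le n$. Then
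$$\Big|\int s\,d\alpha\Big|\,\Big|\int s\,d\beta\Big|\le n^2\,(3\eta+1/n!).$$

*Proof.* Let $p_\alpha(z):=\sum_{k\le n}\frac{z^k}{k!}\int s^kd\alpha$, and define $p_\beta$ likewise. By the binomial theorem, the coefficient of $z^k$ in $p_\alpha p_\beta$ has modulus at most $\eta/k!$ for $k\le n$, and at most $1/k!$ for $k>n$. Thus $|p_\alpha p_\beta|\le3\eta+1/n!$ on the unit circle. By (F3),
$$|p_\alpha'(0)|\,|p_\beta'(0)|\le n^2\,\mathsf M(p_\alpha)\mathsf M(p_\beta)=n^2\,\mathsf M(p_\alpha p_\beta)\le n^2(3\eta+1/n!).\qquad∎$$

## Appendix B. Proof of Theorem 4.1

Without an attack, $f_t=0$. Every tested frequency satisfies $\int_{Q_\ell}\exp(-\mathrm i\xi\cdot y)\,dy=0$. Hence $\beta_{\ell,\xi}=0$, and $\bar S=0$ by (A.2).

On $\mathcal B\cap\mathcal G$, test (T1) holds by the definition of $\mathcal B$. Tests (T2) and (T3) hold by Lemma A.1 and $\Sigma_w\preceq I$. This event has probability at least $1-\delta$. ∎

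## Appendix C. Proof of Theorem 5.1

We prove (5) on $\mathcal B\cap\mathcal G\cap\{\text{no alarm}\}$, where the original and truncated systems coincide. On this event $\mathcal E_T\le4R^2T$. If $TP<R^2L^3$, the second term in $\Gamma$ exceeds the first (for $C\ge4$), and we are done. So assume $TP\ge R^2L^3$. Note that $n$, $\ell_0$ and $\lambda$ are at most $CL$.

**Step 1: one frequency.** By (T3) and Lemma A.1, every test signal has $|\bar S|\le2\eta_\ell$. Push $\alpha_\xi$ and $2^{-d}\beta_{\ell,\xi}$ forward under $x\mapsto\theta\cdot x/(3R)$. Then (A.2), Lemma A.3 and $n!\ge T$ give, for every tested $(\ell,\xi,\theta)$,
$$T\,\Big|\int\theta\cdot w\,d\alpha_\xi\Big|\,\Big|\int\theta\cdot a\,d\beta_{\ell,\xi}\Big|\le CR^2n^2\,\eta_\ell/p_\ell. \tag{C.1}$$
For $\xi=0$ the left side is at most $CR$ by (A.1), so (C.1) holds there too. For arbitrary $\xi$ the left side is at most $CR^2T$.

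**Step 2: one amplitude.** For $j\le\ell_0+n-4$, let $\ell(j):=\max\{\ell_0,j+4\}$ and $\rho_j:=2^{\ell(j)-j}\le2^{\ell_0}$. For $\xi=4\pi m/h_{\ell(j)}$, (3) gives $|\hat\varphi(h_j\xi)|\le\prod_i\min\{1,\rho_j^2/m_i^2\}$. Therefore
$$\sum_{m\in\mathbb Z^d}|\hat\varphi(h_j\xi)|\le(5\rho_j)^d,\qquad\sum_{\|m\|_\infty>N}|\hat\varphi(h_j\xi)|\le\frac{C\rho_j^{d+1}}N\le\frac{C\rho_j^d}{\sqrt T}.$$
Insert these bounds and Step 1 into (A.3). Since $\eta_\ell/p_\ell\ge\sqrt T$, we obtain
$$|W_j(\theta)|\le CR^2n^2\rho_j^d\,\eta_{\ell(j)}/p_{\ell(j)}. \tag{C.2}$$

**Step 3: all amplitudes.** We split $\sum_jp_j|W_j(\theta)|$ into three ranges.

For $j\le\ell_0-4$, we have $\ell(j)=\ell_0$ and $\rho_j\le CR/\sqrt P$. Since $1/p_{\ell_0}\le CR^2L^2/P$ and $TP\ge R^2L^3$,
$$\eta_{\ell_0}/p_{\ell_0}\le C\big(RL^{3/2}\sqrt{T/P}+R^2L^3/P\big)\le CRL^{3/2}\sqrt{T/P}.$$
By (C.2), this range contributes at most $CR^{d+3}L^{7/2}\sqrt{T/P^{d+1}}$.

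For the next $n$ values of $j$, we have $\rho_j=16$ and $p_j\le Cp_{j+4}$. As $T\ge L^3$, they contribute at most
$$CR^2n^2\sum_j\eta_{j+4}\le CR^2L^2\big(\sqrt{TL}+L^2\big)\le CR^2L^{5/2}\sqrt T.$$

The remaining $j$ exceed $n$, so their total probability is at most $1/T$. They contribute at most $2R^2$.

**Step 4: conclusion.** By Step 3, Lemma A.1 and (1),
$$\Big\|\sum_t(w_ta_t^\top+a_tw_t^\top)\Big\|\le CR^{d+3}L^{7/2}\sqrt{T/P^{d+1}} .$$
By (T2) and Lemma A.1, $\sum_tr_tr_t^\top-\sum_tw_tw_t^\top\preceq T(I-\Sigma_w)+2\eta_*I$. Substituting both bounds into (2) proves (5). ∎

## Appendix D. Proof of Theorem 6.1

We hide about $P^{-d/2}$ bits in fine ripples of the noise density, at frequencies that a watermark of power $P$ rarely blurs. The attacker exploits all the bits at once while revealing them slowly. Like the insider in Kyle's model [14], it acts on the difference between its secret and the observer's posterior mean. Normalizing this difference by the posterior covariance is borrowed from stochastic localization [15].

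**Step 0: reductions.** Take $w_t\sim\mathcal N(0,I/2)$ and independent $a_t\sim\mathcal N(0,I/2)$. The defender sees an honest plant with noise $\mathcal N(0,I)$, so the alarm has probability at most $\delta$.

We have $\mathcal E_T\ge\sqrt{T/2}\,X$, where $X$ is a standardized $\chi^2_T$ variable and $\mathsf EX^4=3+12/T\le9$. Hölder's inequality gives $\mathsf EX_+=\frac12\mathsf E|X|\ge\frac16$. By Cauchy–Schwarz, $\mathsf P(X>0.03)\ge(\frac16-0.03)^2>2\delta$. This attack is memoryless, so in both parts of the theorem
$$\Gamma\ge\sqrt T/50. \tag{D.1}$$

A defence of power $P$ also has any larger power, so we may assume $P^{1+d/2}\ge1/T$. Choose a positive multiple $\Lambda$ of $2\pi$, with $\Lambda\le C\sqrt{\ln T}$, such that
$$\varepsilon_0:=6T\exp(-\Lambda^2/4)\le\frac1{1000\,T},\qquad4(T+1)(7dT^2)^d\exp\big(-(\Lambda-1)^2/2\big)\le\frac1{200}. \tag{D.2}$$
Let $k:=\lfloor1/(\Lambda\sqrt{160dP})\rfloor$. If $k=0$, then $P\ge c/\Lambda^2$, and (D.1) implies (6) and (7). Assume $k\ge1$ and put $M:=k^d$. Then
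$$c\,(\Lambda\sqrt P)^{-d}\le M\le T. \tag{D.3}$$

From now on, multiply all signals by $\sqrt5$. The covariance bound becomes $5I$, the power becomes $5P$, and the level becomes $5\Gamma$. The tail bound $2\exp(-x^2/10)$ suffices for the tail condition of the rescaled class.

**Step 1: an ideal experiment.** For $m\in\{1,\dots,k\}^d$ define
$$\xi_{m,+}:=\Lambda(2m_1-1,m_2,\dots,m_d),\qquad\xi_{m,-}:=\xi_{m,+}+\Lambda b_1 .$$
These $2M$ points of $\Lambda\mathbb Z^d$ are distinct, have positive first coordinate, and have squared norm at most $1/(40P)$. Define $D(e),H(e)\in\mathbb R^M$ by
$$D_m(e):=\cos(\xi_{m,-}\cdot e)-\cos(\xi_{m,+}\cdot e),\qquad H_m(e):=\cos(\xi_{m,-}\cdot e)+\cos(\xi_{m,+}\cdot e).$$
They satisfy
$$|D_m(e)|\le\min\{2,\Lambda\|e\|\},\qquad0\le2-H_m(e)\le\|e\|^2/(40P). \tag{D.4}$$

Let $\gamma_1$ and $\gamma_2$ be the densities of $\mathcal N(0,I)$ and $\mathcal N(0,2I)$. Put
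$$g(r):=\sum_{s=\pm1}\Big(\tfrac38\gamma_2(r-sb_1)+\tfrac18\gamma_2(r-3sb_1)\Big),\qquad\psi(r):=\frac{\gamma_2(r-b_1)-\gamma_2(r+b_1)}{4g(r)} .$$
Then $|\psi|\le1$ and $\int\psi g=0$. The law $g$ is that of $\mathcal N(0,2I)$ plus three independent uniform signs in the direction $b_1$. It therefore belongs to the rescaled class. The *null experiment* is the unattacked plant with noise law $g$.

In the *ideal experiment*, $\tau$ is uniform on $\{\pm1\}^M$ and independent of $\zeta$. The defence is fed residuals whose conditional density, given $(\tau,\zeta,r_1,\dots,r_{t-1})$, is
$$g(r)\big(1+\langle q_t,D(e_t)\rangle\psi(r)\big). \tag{D.5}$$
We use two choices of $q_t\in\mathbb R^M$.

- For (6), let $\omega:=\min\{1/(4\Lambda\sqrt{PT}),\,1/(8\Lambda^2M)\}$ and $q_t:=\omega(I+3V_t)^{-1/2}(\tau-\hat\tau_t)$. Here $\hat\tau_t$ and $V_t$ are the conditional mean and covariance of $\tau$ given $(\zeta,r_1,\dots,r_{t-1})$. By Bayes' formula, they are recursively defined functions of $(e_s,r_s)_{s<t}$.
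- For (7), let $\omega:=\min\{1/(4\Lambda\sqrt{MPT}),\,1/(8\Lambda^2M)\}$ and $q_t:=\omega\tau$.

In both cases $\|q_t\|\le2\omega\sqrt M$. Hence $|\langle q_t,D\rangle|\le4\omega M\le\frac12$, and (D.5) is a positive density. Define
$$Z_t:=\sum_m\tau_mq_{t,m}H_m(e_t),\qquad Z:=\sum_tZ_t .$$

**Step 2: the ideal experiment is stealthy.** We claim that, for both choices,
$$\mathsf P(\text{no alarm},\ Z\ge\omega MT/8)\ge1/32-\delta. \tag{D.6}$$

*First choice.* The vector $q_t$ has conditional mean zero given $(\zeta,r_1,\dots,r_{t-1})$. So $(\zeta,r_1,\dots,r_T)$ has exactly its null law. In particular, $\mathsf P(\text{alarm})\le\delta$ and $\sum_t\mathsf E\|e_t\|^2\le5PT$.

We use the chain rule for mutual information and bound each relative entropy by the $\chi^2$ divergence. With (D.4), this gives
$$\mathrm I(\tau;\zeta,r_1,\dots,r_T)\le\sum_t\mathsf E\langle q_t,D(e_t)\rangle^2\le\frac{\omega^2}3\sum_t\mathsf E\|D(e_t)\|^2\le\frac53\omega^2M\Lambda^2PT\le\frac M8 .$$
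Thus the entropy $\mathsf H_t$ of the posterior of $\tau$ before time $t$ has mean at least $M\ln2-M/8$.

Add to $\tau$ an independent vector uniform on $[-1,1]^M$. Under the posterior, the sum has differential entropy $\mathsf H_t+M\ln2$ and covariance $V_t+I/3$. Gaussian laws maximize entropy for a given covariance, so
$$\mathsf E\ln\det(I+3V_t)\ge M\ln\frac{24}{\pi\mathrm e}-\frac M4\ge\frac{3M}4 .$$
Since $x/\sqrt{1+x}\ge\ln(1+x)$ for $x\ge0$,
$$\mathsf E\langle\tau,q_t\rangle=\omega\,\mathsf E\operatorname{tr}\big[(I+3V_t)^{-1/2}V_t\big]\ge\frac\omega3\,\mathsf E\ln\det(I+3V_t)\ge\frac{\omega M}4 .$$
By (D.4) and $\|q_t\|_1\le2\omega M$, we get $\mathsf EZ\ge\omega MT/2-\omega MT/4=\omega MT/4$. Also $Z\le4\omega MT$. Hence $\mathsf P(Z\ge\omega MT/8)\ge1/32$, which proves (D.6).

*Second choice.* Adjoin an independent $\tau$ to the null experiment. We have $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$. So the relative entropy of the null experiment with respect to the ideal one is at most
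$$\sum_t\mathsf E_{\rm null}\langle\omega\tau,D(e_t)\rangle^2=\omega^2\sum_t\mathsf E_{\rm null}\|D(e_t)\|^2\le5\omega^2M\Lambda^2PT\le\frac5{16}.$$
By Pinsker's inequality, their total variation distance is less than $0.4$. In the null experiment, $\sum_t\|e_t\|^2\le40PT$ with probability at least $7/8$, and then $Z\ge\omega MT$ by (D.4). The probability in (D.6) is therefore at least $7/8-\delta-0.4$.

**Step 3: the ripples.** Let $\sigma$ be uniform on $\{\pm1\}^M$ and independent of the ideal experiment. For $s=\pm1$ define
$$\Phi_s(w):=\frac1{\Lambda\sqrt M}\sum_m\sigma_m\sin(\xi_{m,s\tau_m}\cdot w),\qquad G_{t,s}(y):=\Lambda\sqrt M\sum_m\sigma_m\tau_mq_{t,m}\sin(\xi_{m,s\tau_m}\cdot y).$$
Their coefficient vectors have Euclidean norms at most $1/\Lambda$ and $1/(4\Lambda)$ respectively.

We bound these functions by the Salem–Zygmund argument [16]. Condition on the ideal experiment and consider one of them, with coefficient norm $\nu$. It has period $2\pi/\Lambda$ in each variable and Lipschitz constant at most $2k\Lambda\sqrt{dM}\,\nu$. Its supremum norm therefore exceeds its maximum modulus on a suitable grid of at most $(7dT^2)^d$ points by at most $\nu$. At each grid point, Hoeffding's inequality bounds its modulus by $(\Lambda-1)\nu$, except with probability $2\exp(-(\Lambda-1)^2/2)$. By (D.2), with probability at least $1-1/200$,
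$$\|\Phi_s\|_\infty\le1\quad\text{and}\quad\|G_{t,s}\|_\infty\le\tfrac14\qquad\text{for all }s,t. \tag{D.7}$$

Let $\mathcal A$ be the event that there is no alarm, $Z\ge\omega MT/8$, and (D.7) holds. By (D.6), its ideal probability exceeds $1/50$. **Fix $(\tau,\sigma)$ for which its conditional probability exceeds $1/50$.** In particular, $\|\Phi_s\|_\infty\le1$ for this pair.

**Step 4: the noise law.** Define the nonnegative function
$$f(w):=\tfrac12\sum_{s=\pm1}\gamma_1(w-sb_1)\big(1+\Phi_s(w)\big).$$
For $\xi\in\Lambda\mathbb Z^d$, the integrals of $\gamma_1(w-sb_1)\sin(\xi\cdot w)$ against $1$, $w$ and $ww^\top$ are, respectively,
$$0,\qquad\xi\exp(-\|\xi\|^2/2),\qquad s(b_1\xi^\top+\xi b_1^\top)\exp(-\|\xi\|^2/2).$$
Hence $f$ is a probability density. Its mean $\bar w$ has norm at most $\varepsilon_0$, and its covariance is within $3\varepsilon_0$ of $\operatorname{diag}(2,1,\dots,1)$.

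Let the noise be $w_t:=\tilde w_t-\bar w$, with $\tilde w_t$ i.i.d. of density $f$. Since $f\le\sum_s\gamma_1(\cdot-sb_1)$, a Chernoff bound gives, for unit $\theta$ and $x\ge2.6$,
$$\mathsf P(|\theta\cdot w_t|>x)\le4\exp(-(x-0.1)^2/4)\le2\exp(-x^2/10).$$
For $x<2.6$ the last expression exceeds one. So this noise law belongs to the rescaled class.

**Step 5: the attack.** At time $t$ the attacker computes $q_t$ by the formula of Step 1, using the actual past $(e_s,r_s)_{s<t}$. Call $t$ *regular* if $\|G_{t,\pm1}\|_\infty\le\frac14$. At other times the attacker replaces $G_{t,\pm1}$ by zero. It draws $j_t\in\{-2,0,2\}$ with probabilities $\pi_j(y_t+\bar w)$, where
$$\pi_{-2s}:=\tfrac14+G_{t,s}\quad(s=\pm1),\qquad\pi_0:=\tfrac12-G_{t,1}-G_{t,-1}.$$
It then injects $a_t:=j_tb_1+\bar w+n_t$, with a fresh $n_t\sim\mathcal N(0,I)$. For the second choice of $q_t$, this attack is memoryless.

Condition on $\zeta$ and the past, and let $t$ be regular. The residual $r_t$ has density
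$$\tfrac12\sum_{s,j}\int\gamma_1(w-sb_1)\,\gamma_1(r-w-jb_1)\,\big(1+\Phi_s(w)\big)\pi_j(e_t+w)\,dw. \tag{D.8}$$
The product $(1+\Phi_s(w))\pi_j(e_t+w)$ is a trigonometric polynomial in $w$ with frequencies in $\Lambda\mathbb Z^d$. The moduli of its coefficients sum to at most $2M$. For each frequency $\xi$,
$$\Big|\int\gamma_1(w-sb_1)\gamma_1(r-w-jb_1)\exp(\mathrm i\xi\cdot w)\,dw\Big|=\gamma_2\big(r-(s+j)b_1\big)\exp(-\|\xi\|^2/4).$$
So keeping only the constant terms changes (D.8) by at most $\varepsilon_0$ in $L^1$.

The functions $\Phi_s$ and $G_{t,-s}$ share no frequency. The constant term of $\Phi_s(w)G_{t,s}(e_t+w)$ is
$$\chi_s:=\tfrac12\sum_m\tau_mq_{t,m}\cos(\xi_{m,s\tau_m}\cdot e_t).$$
The constant terms of the product for $j=-2s,\,0,\,2s$ are therefore $\frac14+\chi_s$, $\frac12-\chi_s$ and $\frac14$. Moreover,
$$\chi_1-\chi_{-1}=-\tfrac12\langle q_t,D(e_t)\rangle,\qquad\chi_1+\chi_{-1}=\tfrac12Z_t .$$
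By the first identity, the constant terms in (D.8) add up to exactly the ideal density (D.5). By the second, the same expansion shows that the conditional probability of $j_t\ne0$ is within $\varepsilon_0$ of $\frac12+\frac14Z_t$. Consequently, at regular times,
$$\mathsf E\big[(b_1\cdot a_t)^2\mid\zeta,\text{past}\big]\ge3+Z_t-9\varepsilon_0. \tag{D.9}$$

**Step 6: conclusion.** Couple the attacked plant with the ideal experiment for the fixed $(\tau,\sigma)$, using the same $\zeta$. As long as the residuals have agreed and the current time is regular, the next residuals can be made to agree except with probability $\varepsilon_0$. Hence $\mathcal A$ has probability at least $1/50-1/1000$ for the attacked plant.

The conditional variance of $(b_1\cdot a_t)^2$ is at most $50$. By Chebyshev's inequality, $\sum_t(b_1\cdot a_t)^2$ falls more than $100\sqrt T$ below the sum of its conditional means with probability at most $1/200$. Also $b_1^\top(5I-\Sigma_w)b_1\le3+3\varepsilon_0$.

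Combining these facts with (D.9), with probability at least $1/50-1/1000-1/200>\delta$ there is no alarm and the rescaled excess energy is at least $\omega MT/8-101\sqrt T$. Therefore
$$5\Gamma\ge\omega MT/8-101\sqrt T .$$
Together with (D.1), this gives $\Gamma\ge c\,\omega MT$. For the two choices of $\omega$, the quantity $\omega MT$ equals, respectively,
$$\min\Big\{\frac{M}{4\Lambda}\sqrt{\frac TP},\ \frac T{8\Lambda^2}\Big\}\qquad\text{and}\qquad\min\Big\{\frac1{4\Lambda}\sqrt{\frac{MT}P},\ \frac T{8\Lambda^2}\Big\}.$$
Now (D.3) and $\Lambda\le C\sqrt{\ln T}$ yield (6) and (7). ∎

## References

[1] S. Das, A. Ghosh, and D. Chatterjee, "Algorithmic detection of false data injection attacks in cyber-physical systems," arXiv:2511.18588.

[2] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Proc. 47th Allerton Conference*, pp. 911–918, 2009.

[3] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, pp. 219–240, 2017.

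[4] B. Satchidanandan and P. R. Kumar, "On the design of security-guaranteeing dynamic watermarks," *IEEE Control Systems Letters*, vol. 4, pp. 307–312, 2020.

[5] P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, "Sensor switching control under attacks detectable by finite sample dynamic watermarking tests," arXiv:1909.00014.

[6] M. Olfat, S. Sloan, P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, "Covariance-robust dynamic watermarking," arXiv:2003.13908.

[7] A. Naha, A. Teixeira, A. Ahlén, and S. Dey, "Quickest detection of deception attacks on cyber-physical systems with a parsimonious watermarking policy," *Automatica*, vol. 155, 111147, 2023.

[8] S. Das and S. Ganguly, "OT-DETECT: Optimal transport-driven attack detection in cyber-physical systems," arXiv:2603.16588.

[9] E. D. Santi, G. Chen, and D. Gündüz, "A square-root law for covert control of Markov decision processes," arXiv:2612.48345.

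[10] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, pp. 100–118, 1975.

[11] K. Mahler, "An application of Jensen's formula to polynomials," *Mathematika*, vol. 7, pp. 98–100, 1960.

[12] J. Hájek, "A characterization of limiting distributions of regular estimates," *Z. Wahrsch. Verw. Gebiete*, vol. 14, pp. 323–330, 1970.

[13] Z. Guo, D. Shi, K. H. Johansson, and L. Shi, "Optimal linear cyber-attack on remote state estimation," *IEEE Trans. Control Netw. Syst.*, vol. 4, pp. 4–13, 2017.

[14] A. S. Kyle, "Continuous auctions and insider trading," *Econometrica*, vol. 53, pp. 1315–1335, 1985.

[15] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, pp. 532–569, 2013.

[16] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Math.*, vol. 91, pp. 245–301, 1954.
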